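# Causal Geometry of Polynomial Models at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal geometry expresses the effective information (EI) of a model through two metrics, one for interventions and one for effects. Its formula is derived for nearly deterministic, invertible models, and can fail without limit in the sloppy models where causal emergence is expected. Here we remove these restrictions for models with a polynomial response of degree $D$ and additive Gaussian errors. For Gaussian interventions, we prove that EI equals an explicit local expression in the two metrics, up to $5D$ nats per stiff direction, with stiffness judged at a threshold that depends only on $D$. The noise level and the numbers of parameters and effects do not otherwise enter. For uniform interventions on a convex body at least as wide as their errors, a version with dimension-dependent constants holds. We then determine what coarse-graining the interventions can gain. If they are exact, the gain on a convex body is bounded in terms of dimension and degree alone, however sloppy the model. If they are imprecise and range over a cube, the best achievable EI is, up to a constant depending on dimension and degree, the logarithm of the largest "matched volume" of a submanifold of bounded complexity. The gain can then be unbounded, already for two parameters.

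## 1. Introduction

A description with few variables often serves us better than one with many. Two lines of work explain this in the language of information. In the study of sloppy models, the Fisher metric is found to have a few large eigenvalues and many tiny ones, so that most parameter combinations leave no visible trace in the data [1]. In the study of causal emergence, a model is scored by its effective information (EI), the mutual information between interventions and their effects, and a coarse model can score higher than the microscopic one [2,3].

Chvykov and Hoel [4] brought these together. They gave the parameter space an effect metric and an intervention metric, and derived a geometric approximation $EI_g$ that measures how well the two match. From this they drew two proposals. The first is that causal information is local, so that comparing an intervention with its neighbors can replace comparing it with all alternatives. The second is that the best coarse-grained model is a submanifold on which the two geometries match.

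Their derivation, however, assumes that every parameter is sharply resolved and that different parameters have different effects. Sloppy models violate the first assumption by definition. As noted in [4], $EI_g$ can then be negative, although EI cannot. This leaves both proposals unproved in the regime that motivated them.

In this work, we establish quantitative forms of both for polynomial models with additive Gaussian errors, with no assumption of small noise, invertibility or full rank.

- Theorem 1 gives a local formula for EI under Gaussian interventions. Its error counts only the stiff directions, and its constants depend only on the degree.
- Theorem 2 treats uniform interventions on a convex body. When they are exact, it bounds the gain from every coarse-graining at once, with the optimal order in dimension and degree.
- Theorem 3 treats imprecise interventions on a cube. It identifies the best coarse-graining, up to a constant depending on dimension and degree, as a submanifold of largest matched volume.

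All three estimates are additive. This is essential, since causal emergence is a difference of two large informations, which estimates up to a constant factor would not control.

Several earlier results are close to ours. Asymptotic formulas for mutual information in terms of the Fisher determinant go back to Clarke and Barron [5] and Brunel and Nadal [6]. For exact Gaussian interventions, our local expression is the approximation proposed by Huang and Zhang [7], who justified it asymptotically under regularity and identifiability conditions. Efroimovich's inequality and its relatives [8,9] hold at any noise level, but are one-sided. The multiparameter version averages the metric before taking the determinant, and so can count $d$ stiff directions where there is only one. Causal emergence has been computed for linear systems [10], and information-maximizing priors for sloppy models have been studied in [11,12]. Yomdin's theory bounds the metric entropy of a polynomial image by Jacobian minors [13], with constants that are exponential in the number of parameters in the explicit version of [14]. Kosov and Zhukova [15] obtain density estimates for polynomial images that are free of this number, with constants depending on the number of outputs and on a nondegeneracy parameter. We know of no earlier two-sided additive formula that is free of all these dependences.

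Section 2 sets up the problem and shows on toy examples what can go wrong. Section 3 states the results, and Section 4 uses them to exhibit unbounded emergence in two dimensions. The proofs are in the appendices.

## 2. Effective Information in Polynomial Models

As in [4], an intervention $x\in\mathbb R^d$ sets parameters $\theta\in\mathbb R^d$, which produce an effect $y\in\mathbb R^N$:

$$\theta=x+\eta,\qquad y=f(\theta)+\epsilon\,\xi,\qquad \eta\sim\mathcal N(0,h^{-1}),\quad \xi\sim\mathcal N(0,\mathbb 1).$$

Here $x,\eta,\xi$ are independent, $\epsilon>0$, and every component of $f$ is a polynomial of degree at most $D\ge1$. The intervention metric $h$ is a constant positive definite matrix. We also allow $h^{-1}=0$, and then call the interventions *exact*. With $J$ the Jacobian of $f$, the effect metric is $g(\theta)=J^{T}J/\epsilon^2$.

The intervention has a maximum-entropy law with covariance $\Sigma\succ0$. It is uniform if its range is a convex body $\mathcal X$, and Gaussian if only its mean and covariance are prescribed. We write $\mathcal I$ for mutual information and $H$ for differential entropy, both in nats, and $\langle\cdot\rangle$ for the average over $\theta$. By the chain rule,

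$$EI=\mathcal I(x;y)=\mathcal I(\theta;y)-\mathcal I(\theta;y\mid x). \tag{1}$$

A coarse-graining restricts or reweights the interventions while leaving the system and its errors unchanged [3]. The best achievable EI is thus the capacity $\mathcal C=\sup\mathcal I(x;y)$, taken over all laws of $x$ on $\mathcal X$. We call $\mathcal C-EI$ the *causal emergence*.

The two metrics combine into the *matched metric*

$$m=g(\mathbb 1+h^{-1}g)^{-1},$$

which is $(g^{-1}+h^{-1})^{-1}$ when $g$ is invertible. A displacement is long in $m$ only if it can be both imposed and detected. In this notation, the geometric EI of [4] is $\log[\,|\mathcal X|/(2\pi e)^{d/2}]$ plus the average of $\frac12\log\det m$ over $\mathcal X$.

### 2.1. Toy Example: Three Dimmers

Take exact uniform interventions, and first let two dimmers control two lamps, with $f=(\theta_1,a\theta_2)$. As $a\to0$ we have $EI_g\to-\infty$, so freezing the weak dimmer appears to gain unlimited information. In fact it gains none, because the two channels are independent. A valid formula has to ignore directions that fall below the noise.

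Next, let a single dimmer have a smoothed staircase profile with $n$ well-separated levels. As the steps sharpen, $\langle\log(1+g)\rangle\to0$, while EI stays near $\log n$. For the profile $\cos n\theta$ the opposite happens as $n$ grows: this average diverges while EI stays bounded. Locality therefore needs some bound on the complexity of the response. The degree $D$ supplies it.

## 3. Causal Geometry at Finite Noise

### 3.1. Construction

We define the *local effective information* as

$$EI_{\rm loc}=\tfrac12\big\langle\log\det\big(\mathbb 1+\Sigma\,m(\theta)\big)\big\rangle .$$

The identity matrix removes the unresolved directions. To count the others, let $\lambda_i(\theta)$ be the eigenvalues of $(\Sigma+h^{-1})g(\theta)$, and set

$$\mathcal L(r)=\tfrac12\Big\langle\sum_i\log(1+r^2\lambda_i)\Big\rangle,\qquad d_{\rm eff}(r)=r\mathcal L'(r)=\Big\langle\sum_i\frac{r^2\lambda_i}{1+r^2\lambda_i}\Big\rangle .$$

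The argument $r$ amounts to dividing the noise $\epsilon$ by $r$. The function $d_{\rm eff}(r)\le d$ is increasing, and is a soft count of the directions that are stiff at that precision (compare [12]).

**Theorem 1.** *Let $x$ be Gaussian, and let $K=22\,D^3\,18^{D-1}$. For all $d,N,f,\epsilon,\Sigma$ and $h$,*

$$\mathcal L\Big(\frac1{2D}\Big)\le\mathcal I(\theta;y)\le\mathcal L(K), \tag{2}$$

*and*

$$|EI-EI_{\rm loc}|\le5D\,d_{\rm eff}(K). \tag{3}$$

For exact interventions, $EI=\mathcal I(\theta;y)$ and $EI_{\rm loc}=\mathcal L(1)$. Equation (2) then says that the local formula gives the true EI after the noise is rescaled by a factor controlled by the degree alone. The constant $K$ cannot be replaced by any polynomial in $D$ (Appendix A.5).

Letting $\epsilon\to0$ in Equation (2) gives a statement about polynomial maps themselves. If $\theta$ is standard Gaussian and $J$ has rank $N$ somewhere, then for every $d$,

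$$-N\log 2D\ \le\ H(f(\theta))-\tfrac12\big\langle\log\det(2\pi e\,JJ^T)\big\rangle\ \le\ N\log K . \tag{4}$$

### 3.2. Relation to Sloppiness

We now turn to uniform interventions, and ask how much emergence sloppiness can produce by itself.

**Theorem 2.** *Let $x$ be uniform on a convex body, let $h^{-1}\preceq\Sigma$, and let $\kappa=(8dD)^{3D}$. Then*

$$|EI-EI_{\rm loc}|\le6D\log(8dD)\,d_{\rm eff}(\kappa)+2. \tag{5}$$

*If the interventions are exact, then $\mathcal L(1/\kappa)-2\le EI\le\mathcal C\le\mathcal L(\kappa)+\frac12$, and consequently*

$$\mathcal C-EI\le6D\log(8dD)\,d_{\rm eff}(\kappa)+3. \tag{6}$$

The bound covers all submanifolds, boundary models and discrete sets of settings together. With exact interventions, none of them beats by more than 3 nats the full model observed at noise $\epsilon/\kappa^2$. According to $EI_g$, removing a direction with eigenvalue $\lambda\ll1$ gains about $\frac12\log(1/\lambda)$. The contribution of that direction to Equation (6) instead vanishes with $\lambda$.

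The order of Equation (6) is attained by a familiar coarse-graining. Split the coordinates of $[-1,1]^d$ into $k$ blocks of size $n$, and let $f=(u_1^D,\dots,u_k^D)$, where $u_j$ is the average of block $j$. Then $d_{\rm eff}\le k$. Now tie the coordinates in each block to a common value $t$, uniform on $[0,1]$. As $\epsilon\to0$, the gain tends to $k[H(t^D)-H(u_1^D)]$. We have $H(t^D)=\log D-D+1$. Since $u_1$ has variance $1/(3n)$,

$$H(u_1^D)\le H(u_1)+\mathbb E\log|Du_1^{D-1}|\le\log D+\tfrac12\log2\pi e-\tfrac D2\log3n .$$

The gain is therefore at least $kD\big(\frac12\log\frac dk-1\big)$. For large $d$, this matches Equation (6) up to a universal factor whenever $k\le\sqrt d$ and $D\le d$.

### 3.3. Optimal Coarse-Graining

Imprecise interventions change the picture, because the second term of Equation (1) depends on where we intervene. Let $S\subset\mathcal X$ be a $k$-dimensional $C^1$ submanifold, and let the columns of $T_x$ be an orthonormal basis of its tangent space at $x$. We define its *matched volume* by

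$$V(S)=\int_S v(x)\,dx,\qquad v(x)=\exp\Big(\tfrac12\,\mathbb E_\eta\log\det\big[T_x^T\,m(x+\eta)\,T_x\big]\Big). \tag{7}$$

This is the volume of $S$ in the metric $m$, with the density averaged geometrically over the intervention error. For $k=0$ it is the number of points. The error may carry $\theta$ off $S$, whereas the pull-back construction of [4] confines it to $S$.

A set has *complexity at most $b$* if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$.

**Theorem 3.** *For each $d$ and $D$ there are constants $b$ and $C$ with the following property. Let $\mathcal X=[0,1]^d$ and $h^{-1}=\mathrm{diag}(\delta_1^2,\dots,\delta_d^2)$, with $0<\delta_i\le1$. Then for all $N$, $f$ and $\epsilon$,*

$$\Big|\,\mathcal C-\sup_S\log V(S)\Big|\le C,$$

*where $S$ ranges over the $C^1$ submanifolds of $\mathcal X$ of all dimensions and of complexity at most $b$. Moreover, each such $S$ supports a law of $x$ with $\mathcal I(x;y)\ge\log V(S)-C$.*

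Thus no coarse-graining, however irregular, does more than a bounded amount better than the best-matched submanifold of bounded complexity.

## 4. Two-Dimensional Example

Let $\mathcal X=[0,1]^2$, let both errors have the same small size $\epsilon=\delta$, and take

$$f(\theta)=\big(\theta_1,\ \theta_2+\theta_1^3/\delta\big).$$

The first control interferes strongly with the reading of the second, except near $\theta_1=0$. Direct calculation gives

$$\det g=\delta^{-4},\qquad\det(\mathbb 1+h^{-1}g)=4+9\theta_1^4/\delta^2 ,$$

and $\det(\mathbb 1+(\Sigma+h^{-1})g)$ is of order $\delta^{-4}(1+\theta_1^4)$. Theorem 2 then yields

$$EI=\log(1/\delta)+O(1).$$

On open subsets of the square, the density $v(x)$ is of order $\delta^{-2}/(1+x_1^2/\delta)$. Its integral is of order $\delta^{-3/2}$, and a fixed share of it lies in the strip $x_1\le\sqrt\delta$. Curves of bounded complexity have matched volume $O(1/\delta)$, since $m\preceq h$. Theorem 3 yields

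$$\mathcal C=\tfrac32\log(1/\delta)+O(1).$$

The emergence is therefore $\frac12\log(1/\delta)+O(1)$, which is unbounded although $d=2$ and $D=3$ are fixed. For the same $f$ and $\epsilon$ with exact interventions, Theorem 2 bounds it by a constant. The effect metric is the same in both cases, so the divergence comes from how it meets the intervention metric.

## 5. Discussion

For polynomial models, the two proposals of causal geometry survive outside the deterministic limit, once unresolved directions are discarded and intervention errors are averaged over. The results also separate two things that $EI_g$ merges. Sloppiness makes parameters irrelevant, but under exact interventions it yields only a bounded gain from coarse-graining at fixed dimension and degree. An unbounded gain requires intervention error.

We have assumed a polynomial response, additive Gaussian errors and a constant intervention metric. In particular, the exponential decay model of [4] is not covered. Our constants are large, and those of Theorem 3 are not explicit. It would be useful to know whether its error can also be expressed through $d_{\rm eff}$, and what should replace the degree for models defined by differential equations.

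## Appendix A. Deriving Local EI

In all appendices we absorb $\epsilon$ into $f$, so that $p(y|\theta)$ is the density of $\mathcal N(f(\theta),\mathbb 1)$. For $w\in\mathbb C^d$, put

$$g(w)=J(w)^*J(w),\qquad \ell_r(w)=\tfrac12\log\det(\mathbb 1+r^2g(w)).$$

We have $\det(\mathbb 1+r^2g)=\sum_{k=0}^d r^{2k}e_k(g)$, where $e_k(g)$ is the sum of the squared moduli of the $k\times k$ minors of $J$. Hence $\ell_r$ is smooth, nonnegative and plurisubharmonic in $w$, and is increasing and convex in $\log r$. We write $U,U'$ for independent standard Gaussian vectors in $\mathbb R^d$, and $W=U+iU'$.

The lower bound in Theorem 1 holds because real level sets of $f$ cannot be too large. The upper bound holds because complex level sets cannot be too small.

### A.1. Real Level Sets

**Lemma A1.** *Every real polynomial map of degree at most $D$ satisfies*

$$\mathbb E\Big[e^{-|f(U)|^2/2}\sqrt{\det(\mathbb 1+g(U)/D^2)}\Big]\le1 .$$

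Linear maps give equality with $D=1$. For $N=1$ and $f$ scaled to infinity, this becomes Kane's bound on Gaussian surface area [16].

*Proof.* Fix $1\le k\le d$. Let $A$ and $G$ be independent standard Gaussian matrices of sizes $k\times N$ and $d\times(k+1)$. Put $F(u)=Af(Gu)$ on the unit sphere $\mathbb S^k$. By Bézout's theorem, a regular value of $F$ has at most $2D^k$ preimages. With $\varphi$ the standard Gaussian density on $\mathbb R^k$, the area formula gives $\int_{\mathbb S^k}\varphi(F)|\det dF|\le2D^k$. Taking expectations and using rotation invariance,

$$|\mathbb S^k|\ \mathbb E\big[\varphi(Af(U))\,|\det(AJ(U)B)|\big]\le2D^k,$$

where $B$ is an independent $d\times k$ standard Gaussian matrix.

Condition on $U$. Write $a=f(U)$, $\tilde J=(\mathbb 1+aa^T)^{-1/2}J$ and $\tilde g=\tilde J^T\tilde J$. The weight $\varphi(Aa)$ has mean $(2\pi(1+|a|^2))^{-k/2}$. It changes the covariance of each row of $A$ to $(\mathbb 1+aa^T)^{-1}$, which amounts to replacing $J$ by $\tilde J$.

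Let $\mu_k=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$ be the mean absolute determinant of a $k\times k$ standard Gaussian matrix. Then

$$\mathbb E_{A,B}|\det(A\tilde JB)|=\mu_k\,\mathbb E_A\sqrt{\det(A\tilde J\tilde J^TA^T)}\ \ge\ \mu_k^2\sqrt{e_k(\tilde g)} .$$

For the inequality, diagonalize $\tilde J\tilde J^T$. By Cauchy–Binet, the square root is a weighted Euclidean norm of the absolute $k\times k$ minors of $A$, and we move the expectation inside this norm. Since $|\mathbb S^k|\mu_k=2(2\pi)^{k/2}$, we obtain

$$\mu_k\,\mathbb E\big[(1+|f|^2)^{-k/2}\sqrt{e_k(\tilde g/D^2)}\big]\le1 .$$

By Stirling's formula, $\mu_k\ge c(k/e)^{k/2}=c\max_t t^{k/2}e^{-t/2}$ for a universal $c>0$. Hence $\mathbb E[e^{-|f|^2/2}\sqrt{e_k(\tilde g/D^2)}]\le C_0$ for a universal $C_0\ge1$, and this also holds for $k=0$. We sum over $k$ and use $\det(\mathbb 1+\tilde g/D^2)\ge\det(\mathbb 1+g/D^2)/(1+|a|^2)$. This gives

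$$\mathbb E\Big[(1+|f|^2)^{-1/2}e^{-|f|^2/2}\sqrt{\det(\mathbb 1+g/D^2)}\Big]\le C_0(d+1). \tag{A1}$$

A tensor-power argument removes the extra factors. Let $Q$ be the expectation in the lemma, and let $\tau<\infty$ be the mean of $|f|^2$ under the Gaussian law reweighted by its integrand. Apply Equation (A1) to $(f(\theta^1),\dots,f(\theta^n))$, a map of $nd$ variables with the same degree. Jensen's inequality gives $Q^n(1+n\tau)^{-1/2}\le C_0(nd+1)$. Letting $n\to\infty$ shows that $Q\le1$. ∎

### A.2. The Lower Bound

For any law of $\theta$ and any integrable function $\phi$,

$$\sup_{a\in\mathbb R^N}\big\langle e^{-|f(\theta)-a|^2/8+\phi(\theta)}\big\rangle\le1\quad\Longrightarrow\quad\mathcal I(\theta;y)\ge\langle\phi\rangle. \tag{A2}$$

To see this, let $\theta'$ be an independent copy of $\theta$, and put $\rho(\theta)=\mathbb E_{\theta'}e^{-|f(\theta)-f(\theta')|^2/8}$. As in Haussler and Opper [17], the variational bound on relative entropy and Jensen's inequality give

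$$\mathcal I(\theta;y)\ge-\mathbb E\log\mathbb E_{\theta'}\sqrt{p(y|\theta')/p(y|\theta)}\ \ge\ -\langle\log\rho\rangle .$$

The hypothesis with $a=f(\theta')$ gives $\langle\rho e^\phi\rangle\le1$, so $\langle\log\rho+\phi\rangle\le0$. This proves (A2).

In Theorem 1, an affine change of coordinates makes $\theta$ standard Gaussian, and then $\mathcal L(r)=\langle\ell_r\rangle$. Lemma A1, applied to $(f-a)/2$, verifies the hypothesis of (A2) with $\phi=\ell_{1/(2D)}$. This proves the lower bound in Equation (2).

### A.3. Complex Level Sets

**Lemma A2.** *For each $z\in\mathbb R^d$ and $s>0$ there is a positive function $q_z$ on $\mathbb R^N$ with $\int q_z\le1$, such that for all real $\theta$ and $y$,*

$$\log\frac{p(y|\theta)}{q_z(y)}\le\frac{|\theta-z|^2}{2s^2}+\mathbb E_W\,\ell_{Ds}(\theta+sW).$$

The proof uses a weighted form of Huisken's monotonicity formula [18]. Klartag [19] proved related lower bounds on the Gaussian measure near complex-analytic sets.

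*Proof.* Replacing $f$ by $f(s\,\cdot)$, we may take $s=1$. The graph $\mathcal G=\{a=(w,f(w))\}\subset\mathbb C^{d+N}$ has area element $da=\det(\mathbb 1+g(w))\,dw$. With $c=(z,y)$, define

$$q_z(y)=(2\pi)^{-d-N/2}\int_{\mathcal G}e^{-|a-c|^2/2-\ell_D(w)}\,da .$$

*Total mass.* Integrate over real $y$, and apply $(1+\lambda)^2\le(1+D^2\lambda)(1+\lambda/D^2)$ to each eigenvalue of $g$. This gives

$$\int q_z\le\mathbb E\Big[e^{-|\mathrm{Im}f(z+W)|^2/2}\sqrt{\det(\mathbb 1+g(z+W)/D^2)}\Big].$$

The map $\mathrm{Im}f(z+\cdot)$ is a real polynomial map on $\mathbb R^{2d}$ of degree at most $D$. Its Jacobian $J_1$ satisfies $J_1J_1^T=\frac12(JJ^*+\overline{JJ^*})$. By concavity of $\log\det$, we have $\det(\mathbb 1+J_1J_1^T/D^2)\ge\det(\mathbb 1+g/D^2)$. Lemma A1 now gives $\int q_z\le1$.

*Pointwise bound.* Put $a_0=(\theta,f(\theta))$, and for $0<t\le1$ set

$$\rho_t(a)=\frac{e^{-|a-a_0|^2/2t}}{(2\pi t)^{d}},\qquad\Psi_t(a)=\mathbb E\,\ell_D(w+\sqrt{1-t}\,W)+\mathrm{Re}\,(a_0-c)^*(a-a_0).$$

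On $\mathbb C^{d+N}$, the function $\Psi_t$ is plurisubharmonic and satisfies $\partial_t\Psi_t=-\frac12\Delta\Psi_t$.

Since $\mathcal G$ is a complex submanifold, it is minimal. Its Laplacian $\Delta_{\mathcal G}$ is therefore the trace of the ambient Hessian over the tangent space. The normal space is also complex, so the Hessian of $\Psi_t$ has nonnegative trace on it. Consequently

$$(\partial_t-\tfrac12\Delta_{\mathcal G})\rho_t=\frac{|(a-a_0)^\perp|^2}{2t^2}\,\rho_t\ge0,$$

$$(\partial_t+\tfrac12\Delta_{\mathcal G})e^{-\Psi_t}=\tfrac12\big(|\nabla_{\mathcal G}\Psi_t|^2+(\Delta-\Delta_{\mathcal G})\Psi_t\big)e^{-\Psi_t}\ge0,$$

where $\perp$ denotes the normal component. Integration by parts shows that $\int_{\mathcal G}\rho_te^{-\Psi_t}$ is nondecreasing in $t$. There are no boundary terms, because $\rho_t$ has Gaussian decay, $\Psi_t$ is bounded below by an affine function, and its derivatives and the area element grow polynomially.

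As $t\to0$, this integral tends to $\exp(-\mathbb E\,\ell_D(\theta+W))$. At $t=1$, it equals

$$(2\pi)^{N/2}e^{|a_0-c|^2/2}q_z(y)=e^{|\theta-z|^2/2}\,q_z(y)/p(y|\theta).$$

Comparing the two values proves the lemma. ∎

### A.4. The Upper Bound

Let $\theta$ be standard Gaussian, and abbreviate $\mathcal I=\mathcal I(\theta;y)$. This is finite, being at most $\frac12\langle|f|^2\rangle$. Suppose that $z$ is random and independent of $y$, though possibly correlated with $\theta$. Then $\mathbb E\log[p(y|\theta)/q_z(y)]\ge\mathcal I$, so Lemma A2 with $s=2$ gives

$$\mathcal I\le\tfrac18\,\mathbb E|\theta-z|^2+\mathbb E\,\ell_{2D}(\theta+2W). \tag{A3}$$

We bound the two terms in turn, starting with the second.

*Returning to real parameters.* Put $\gamma(\zeta)=\frac{\zeta+\zeta^{-1}}2U+\frac{\zeta-\zeta^{-1}}{2i}U'$ and $R=2+\sqrt5$. For $|\zeta|=1$, the vector $\gamma(\zeta)$ is real and standard Gaussian. Also, $\gamma(1/R)=\sqrt5\,U+2iU'$ has the law of $\theta+2W$. The matrix $\zeta^{D-1}J(\gamma(\zeta))$ is polynomial in $\zeta$, so

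$$\zeta\mapsto\tfrac12\log\det\big(\mathbb 1+r^2|\zeta|^{2(D-1)}g(\gamma(\zeta))\big)$$

is subharmonic. We bound its value at $1/R$ by its Poisson average over the unit circle and take expectations. With $r=r_1=2DR^{D-1}$, this gives

$$\mathbb E\,\ell_{2D}(\theta+2W)\le\mathcal L(r_1). \tag{A4}$$

*Choosing $z$.* Realize $\theta$ as the endpoint $X_1$ of a standard Brownian motion $X_t$ independent of $\xi$. We use Föllmer's representation (see [20]). Conditionally on $y$, we have $dX_t=u_t\,dt+dB_t$, where $B$ is a standard Brownian motion, and the relative entropy of the conditional law of $X_t$ from $\mathcal N(0,t\mathbb 1)$ equals $\frac12\mathbb E[\int_0^t|u|^2\mid y]$. Averaging over $y$,

$$j(t):=\mathcal I(X_t;y)=\tfrac12\int_0^t\mathbb E|u|^2 .$$

The law of $z=B_1$ is the same for every $y$, so $z$ is independent of $y$. By Cauchy–Schwarz,

$$\mathbb E|\theta-z|^2\le2\int_0^1\sqrt{1-t}\ \mathbb E|u_t|^2\,dt=4\int_0^1j(1-r^2)\,dr .$$

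Given $X_{1-r^2}$, the parameter $\theta$ is Gaussian with covariance $r^2\mathbb 1$. The chain rule and the lower bound already proved therefore give $j(1-r^2)\le\mathcal I-\mathcal L(r/(2D))$. Since $\mathcal L$ is convex in $\log r$ and $\int_0^1\log r\,dr=-1$,

$$\mathbb E|\theta-z|^2\le4\big(\mathcal I-\mathcal L(r_0)\big),\qquad r_0=1/(2eD). \tag{A5}$$

*Conclusion.* Substituting (A4) and (A5) into (A3) gives $\mathcal I\le2\mathcal L(r_1)-\mathcal L(r_0)$. By convexity, this is at most $\mathcal L(r_1^2/r_0)$. As $r_1^2/r_0=8eD^3R^{2(D-1)}\le K$, Equation (2) follows.

For Equation (3), let $\mathcal L_0(r)=\frac12\langle\log\det(\mathbb 1+r^2h^{-1}g)\rangle$, so that $EI_{\rm loc}=\mathcal L(1)-\mathcal L_0(1)$. Applying Equation (2) conditionally on $x$ gives

$$\mathcal L_0(1/(2D))\le\mathcal I(\theta;y\mid x)\le\mathcal L_0(K). \tag{A6}$$

The ordered eigenvalues of $h^{-1}g$ are at most the $\lambda_i$. So for $r\le K$, both $\mathcal L$ and $\mathcal L_0$ have slope at most $d_{\rm eff}(K)$ in $\log r$. Equation (1) now gives $|EI-EI_{\rm loc}|\le d_{\rm eff}(K)\log(2DK)$, and $\log(2DK)\le5D$. This completes the proof of Theorem 1. ∎

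### A.5. Dependence on the Degree

Let $P(t)$ be proportional to $\int_0^{t/(10d)}(1-s^2)^n\,ds$, normalized so that $P(10d)=1$. For a suitable $n=O(d^5)$, it is within $4^{-d}$ of $\mathrm{sign}\,t$ whenever $1/(10d)\le|t|\le10d$. Put $f=\sum_{i\le d}3^{-i}P(\theta_i)$, with $\theta$ standard Gaussian.

With probability at least $0.9$, all $d$ signs can be read from the value of $f$. Fano's inequality gives $\mathcal I(\text{signs};f)\ge(0.9d-1)\log2$.

Given the signs, the coordinates are independent with densities at most $1$. Integrating along coordinate lines gives $\mathbb E[q(f)|\nabla f|\mid\text{signs}]\le dD$ for every probability density $q$. Taking $q$ to be the conditional density of $f$, we get $H(f\mid\text{signs})\ge\langle\log|\nabla f|\rangle-\log(dD)$.

Adding the two bounds and comparing with Equation (4) shows that any valid $K$ is at least $\exp(cD^{1/5})$ for large $D$, with $c>0$ universal.

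## Appendix B. Uniform Interventions

Choose coordinates in which $x$ has mean zero and $\Sigma=\mathbb 1$. Then $\mathcal X$ contains the unit ball and lies in the ball of radius $d+1\le2d$ [21]. We write $\langle\cdot\rangle_{\mathcal X}$ for the uniform average, and begin with exact interventions.

### B.1. The Lower Bound

Let $\sigma=(2d^3)^{-1/2}$, and let $\gamma_\sigma$ be the density of $\sigma U$. Lemma A1, applied to $u\mapsto(f(z+\sigma u)-a)/2$, gives

$$\int\gamma_\sigma(\theta-z)\,e^{-|f(\theta)-a|^2/8+\ell_{\sigma/(2D)}(\theta)}\,d\theta\le1 .$$

Integrate $z$ over $(1+1/d)\mathcal X$. This set has volume at most $e|\mathcal X|$ and contains the $1/d$-neighborhood of $\mathcal X$. Since $\mathbb P(\sigma|U|\le1/d)\ge\frac12$, the exponential factor has average at most $2e$ over $\mathcal X$. By (A2),

$$\mathcal I(\theta;y)\ge\langle\ell_{\sigma/(2D)}\rangle_{\mathcal X}-2. \tag{B1}$$

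### B.2. The Upper Bound

Let $M_k=\max_{\mathcal X}e_k(g)$ and $M(r)=\frac12\log\sum_kr^{2k}M_k$, which is convex in $\log r$. We first compare $M$ with an average of $\ell_r$.

The Brudnyi–Ganzburg inequality [22] states that $\max_{\mathcal X}|P|\le(4d/t)^n\sup_E|P|$ if $P$ is a real polynomial of degree at most $n$ and $E\subset\mathcal X$ has relative volume at least $t$. We apply it to $e_k(g)$, with $n=2k(D-1)$. For $k\ge1$ and $r_t=r(t/4d)^{D-1}/\sqrt2$, it gives

$$r_t^{2k}M_k\le2^{-k}\big(\sup\nolimits_Ee^{2\ell_r}-1\big).$$

Summing over $k$ yields $M(r_t)\le\sup_E\ell_r$. Taking $E$ to be a sublevel set, we see that the $t$-quantile of $\ell_r$ is at least $M(r_t)$. Integrating over $t\in(0,1)$ and using convexity,

$$M\big(r\,(4ed)^{-(D-1)}/\sqrt2\big)\le\langle\ell_r\rangle_{\mathcal X}. \tag{B2}$$

We next pass to complex points. By Bernstein's inequality, a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is at most $(2t)^n$ in modulus at real $t\ge1$, and at most $(1+\sqrt2)^n$ at $i$. Taking inner products extends this to vector-valued polynomials. Apply it to the vector of $k\times k$ minors, first on real lines through $0$ and then on the line $t\mapsto\mathrm{Re}\,w+t\,\mathrm{Im}\,w$. The result is

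$$e_k(g(w))\le\big(7\max(1,|w|)\big)^{2k(D-1)}M_k .$$

Take $s=2d$ and $x\in\mathcal X$. The $L^{2dD}$ norm of $|W|$ is at most $2\sqrt{dD}$, so that of $7\max(1,|x+sW|)$ is at most $42d^{3/2}D^{1/2}$. Jensen's inequality and (B2) now give

$$\mathbb E\,\ell_{Ds}(x+sW)\le M\big(2dD\,(42d^{3/2}D^{1/2})^{D-1}\big)\le\langle\ell_\kappa\rangle_{\mathcal X}. \tag{B3}$$

By Lemma A2 with $z=0$, we have $\log[p(y|x)/q_0(y)]\le\mathcal L(\kappa)+\frac12$ for all $x\in\mathcal X$ and all $y$. This bounds $\mathcal I(x;y)$ for every law on $\mathcal X$. Together with (B1), it proves the claims of Theorem 2 for exact interventions.

For imprecise interventions, condition on $\eta$ and apply (B1) and (B3) to $f(\cdot+\eta)$. We use three facts: $\mathcal I(\theta;y)\ge\mathcal I(\theta;y\mid\eta)$, $\mathbb E|\theta|^2\le2d\le s^2$, and $\mathbb 1\preceq\Sigma+h^{-1}\preceq2\cdot\mathbb 1$. With Lemma A2 for $f$ at $z=0$, they give

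$$\mathcal L(1/\kappa)-2\le\mathcal I(\theta;y)\le\mathcal L(\kappa)+\tfrac12 .$$

Equation (A6) holds for any law of $x$, and $2D\le K\le\kappa$. Subtracting as in Appendix A.4 gives $|EI-EI_{\rm loc}|\le2d_{\rm eff}(\kappa)\log\kappa+2$, which is Equation (5). ∎

## Appendix C. Deriving the Optimal Coarse-Graining

Rescale the coordinates so that $h=\mathbb 1$. This leaves $V(S)$ unchanged and makes $\mathcal X$ a box with sides of length at least $1$. Projecting $y$ onto the span of the coefficients of $f$, we may assume $N\le\binom{d+D}d$. Below, $O(1)$ depends only on $d$, $D$ and the complexity of $S$.

We use standard facts of semialgebraic geometry [24]. A set defined by a first-order formula of bounded size and degree has bounded complexity, has boundedly many connected components, and splits into boundedly many $C^1$ cells of bounded complexity. A family of nonempty sets defined in this way has a choice function of bounded complexity. These bounds do not depend on the coefficients.

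For a vector $P$ of boundedly many polynomials of bounded degree, put $\|P\|_x=(\mathbb E|P(x+\eta)|^2)^{1/2}$. Then

$$|P(x+u)|+\|P\|_{x+u}\le(2+|u|)^{O(1)}\|P\|_x,\qquad\mathbb E\log|P(x+\eta)|=\log\|P\|_x+O(1). \tag{C1}$$

The first estimate follows from the equivalence of norms in finite dimension. The second follows by applying to the largest component the Carbery–Wright inequality [23], which states that $\mathbb P(|P(x+\eta)|\le t\|P\|_x)\le Cn\,t^{1/n}$ for a nonzero scalar $P$ of degree at most $n$.

Set $\omega(x)=(\mathbb E\det(\mathbb 1+g(x+\eta)))^{-1/2}\in(0,1]$, which is a semialgebraic function. By (A6) and (C1), every law of $x$ satisfies

$$\mathcal I(\theta;y\mid x)=-\mathbb E\log\omega(x)+O(1). \tag{C2}$$

For index sets $\alpha\subset\{1,\dots,N\}$ and $\beta\subset\{1,\dots,d\}$ with $|\alpha|=k+|\beta|$, let $P_{\alpha\beta}(\theta)$ be the determinant formed from the rows $\alpha$ of $J(\theta)T_x$ and of the columns $\beta$ of $J(\theta)$. A Schur complement shows that $\det(T_x^TmT_x)\det(\mathbb 1+g)$ is the Gram determinant of $\left(\begin{smallmatrix}JT_x&J\\0&\mathbb 1\end{smallmatrix}\right)$. By Cauchy–Binet, this equals $\sum P_{\alpha\beta}^2$. Hence the density in Equation (7) satisfies

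$$v(x)=e^{O(1)}\,\omega(x)\max_{\alpha,\beta}\|P_{\alpha\beta}\|_x. \tag{C3}$$

### C.1. The Matched Volume Is Achievable

Assume $k\ge1$ and $V(S)>0$, the other cases being trivial. Since $v\le1$, the volume $V(S)$ is finite. Choose a measurable $S'\subset S$ with $V(S')\ge e^{-O(1)}V(S)$ on which a single pair $(\alpha,\beta)$ attains the maximum in (C3). Draw $x$ from the density $v/V(S')$ on $S'$. Its entropy relative to surface measure is $H(x)=\log V(S')-\mathbb E\log v$.

Fix the errors $\eta_{\beta^c}$ outside $\beta$. The map $(x,\eta_\beta)\mapsto f_\alpha(x+\eta)$ has Jacobian $P_{\alpha\beta}$. Each value has $O(1)$ regular preimages, because these are isolated points of a set of bounded complexity. A change of variables, followed by (C1) and (C3), gives

$$H(f_\alpha(\theta)\mid\eta_{\beta^c})\ge H(x)+\mathbb E\log|P_{\alpha\beta}(x+\eta)|-O(1)\ge\log V(S)-\mathbb E\log\omega(x)-O(1).$$

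The left side is at most $H(y_\alpha)\le\mathcal I(\theta;y)+O(1)$. Subtracting (C2) yields $\mathcal I(x;y)\ge\log V(S)-O(1)$.

### C.2. No Coarse-Graining Does Better

For $j\in\mathbb Z^d$, let $q_j(y)=Z_j^{-1}\max_{\theta\in\mathcal X+j}\omega(\theta)p(y|\theta)$, where $Z_j$ is the normalizing constant. Let $q$ be the mixture of the $q_j$ with weights proportional to $e^{-|j|}$. Every $\theta=x+\eta$ lies in some $\mathcal X+j$ with $|j|\le|\eta|+\sqrt d$. So for any law of $x$,

$$\mathcal I(\theta;y)\le\mathbb E\log\frac{p(y|\theta)}{q(y)}\le\mathbb E\big[\log Z_j-\log\omega(\theta)\big]+O(1).$$

By (C1) and (C2), $\mathcal I(x;y)\le\mathbb E\log Z_j+O(1)$. It remains to prove

$$Z_j\le(2+|j|)^{O(1)}\sup_SV(S). \tag{C4}$$

We follow Vitushkin's method of variations [13]. Tile $\mathbb R^N$ by closed unit cubes, and let $F_t$ be the image under $f$ of $\{\theta\in\mathcal X+j:\omega(\theta)\ge t\}$. The supremum of the Gaussian densities centered in one cube has integral $O(1)$. Therefore

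$$Z_j\le O(1)\int_0^1\#\{\text{cubes meeting }F_t\}\,dt .$$

If a cube meets $F_t$, take a face of least dimension that does. Its relative boundary misses $F_t$, so it contains a whole component of a slice $F_t\cap\{y_\alpha=a\}$, where $a$ is a lattice point. Each slice has $O(1)$ components, and each component is counted at most $2^N$ times. Averaging over translations of the tiling bounds the number of cubes by $O(1)$ times the sum of the volumes of the coordinate projections of $F_t$. Integrating over $t$ gives

$$Z_j\le O(1)\Big(1+\sum_{\alpha\ne\emptyset}\int_{\mathbb R^{|\alpha|}}\max\{\omega(\theta):\theta\in\mathcal X+j,\ f_\alpha(\theta)=a\}\,da\Big),$$

where an empty maximum is zero. The term $1$ is the matched volume of a point.

For each $\alpha$, choose a maximizer $\theta(a)$ semialgebraically. The image of this choice has dimension at most $k=|\alpha|$, and splits into $O(1)$ cells of complexity at most some $b=b(d,D)$. This fixes the constant $b$ of the theorem. Cells of dimension less than $k$ contribute nothing to the integral. On a cell $\tilde S$ of dimension $k$, the map $f_\alpha$ is injective, so the cell contributes

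$$\int_{\tilde S}\omega(\theta)\,|P_{\alpha\emptyset}(\theta)|\,d\theta\le(2+|j|)^{O(1)}\,V(\tilde S-j),$$

by (C1) and (C3). Since $\tilde S-j\subset\mathcal X$, this proves (C4) and completes the proof of Theorem 3. ∎

## References

1. Transtrum, M.K.; Machta, B.B.; Brown, K.S.; Daniels, B.C.; Myers, C.R.; Sethna, J.P. Perspective: Sloppiness and emergent theories in physics, biology, and beyond. *J. Chem. Phys.* **2015**, *143*, 010901.
2. Hoel, E.P.; Albantakis, L.; Tononi, G. Quantifying causal emergence shows that macro can beat micro. *Proc. Natl. Acad. Sci. USA* **2013**, *110*, 19790.
3. Hoel, E.P. When the map is better than the territory. *Entropy* **2017**, *19*, 188.
4. Chvykov, P.; Hoel, E. Causal geometry. *Entropy* **2021**, *23*, 24; arXiv:2010.09390.
5. Clarke, B.S.; Barron, A.R. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory* **1990**, *36*, 453.
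6. Brunel, N.; Nadal, J.-P. Mutual information, Fisher information, and population coding. *Neural Comput.* **1998**, *10*, 1731.
7. Huang, W.; Zhang, K. Information-theoretic bounds and approximations in neural population coding. arXiv:1611.01414.
8. Aras, E.; Lee, K.-Y.; Pananjady, A.; Courtade, T.A. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.
9. Górecki, W.; Lu, X.; Macchiavello, C.; Maccone, L. Mutual information bounded by Fisher information. arXiv:2403.10248.
10. Liu, K.; Yuan, B.; Zhang, J. An exact theory of causal emergence for linear stochastic iteration systems. arXiv:2405.09207.
11. Mattingly, H.H.; Transtrum, M.K.; Abbott, M.C.; Machta, B.B. Maximizing the information learned from finite data selects a simple model. *Proc. Natl. Acad. Sci. USA* **2018**, *115*, 1760.
12. Abbott, M.C.; Machta, B.B. Far from asymptopia. arXiv:2205.03343.
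13. Yomdin, Y.; Comte, G. *Tame Geometry with Application in Smooth Analysis*; Springer, 2004.
14. Lerario, A.; Rizzi, L.; Tiberio, D. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.
15. Kosov, E.; Zhukova, A. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.
16. Kane, D.M. The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions. *Comput. Complexity* **2011**, *20*, 389.
17. Haussler, D.; Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **1997**, *25*, 2451.
18. Huisken, G. Asymptotic behavior for singularities of the mean curvature flow. *J. Differential Geom.* **1990**, *31*, 285.
19. Klartag, B. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315.
20. Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* **2013**, *49*, 885.
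21. Kannan, R.; Lovász, L.; Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* **1995**, *13*, 541.
22. Brudnyi, Yu.A.; Ganzburg, M.I. On an extremal problem for polynomials in n variables. *Math. USSR Izv.* **1973**, *7*, 345.
23. Carbery, A.; Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **2001**, *8*, 233.
24. van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press, 1998.
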